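# Reformulations Satisfying the Extended Nürnberger Condition in Convex Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended Nürnberger condition (ENC) gives a convex semi-infinite program strong stability properties, but it depends on how the program is written. We study when it can be reached by an exact reformulation with additional variables. Under the Slater condition, a program in $\mathbb R^n$ has a reformulation satisfying ENC if and only if it has a strongly unique solution. Neither smoothness nor polyhedrality is needed, and $O(4^n n\log n)$ variables and constraints suffice. For the minimization of a norm, $O(2^n n\log n)$ suffice, and the maximum norm needs exactly $2^n$ variables. These reformulations need not preserve the right-hand-side perturbations, and in general they cannot. We construct a program in $\mathbb R^5$ whose solution is Lipschitz, ignores small linear perturbations of the objective, and has a lower semicontinuous inverse at the nominal point. In no finite dimension is its right-hand-side family reproduced by a family that satisfies ENC and has right-hand sides affine in the original ones.

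**Keywords** Convex semi-infinite programming · KKT conditions · Extended formulations · Strong uniqueness · Metric regularity

## 1 Introduction

Our subject is the range of the stability theory built on the *extended Nürnberger condition* (ENC). That theory concerns the parametrized program

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ \ t\in T. \tag{1}$$

Here $T$ is a compact metric space, $f$ and the $g_t$ are finite convex functions on $\mathbb R^n$, $(t,x)\mapsto g_t(x)$ is continuous, and $b\in C(T,\mathbb R)$, a space endowed with the supremum norm. We write $\mathcal F(b)$ for the feasible set, $\mathcal F^*(c,b)$ for the optimal set, and $\mathcal G^*:=(\mathcal F^*)^{-1}$. For a nominal parameter $(\bar c,\bar b)$, the inverse of $\mathcal F^*(\bar c,\cdot)$ is denoted by $\widetilde{\mathcal G}$.

Besides the Slater condition, ENC requires that the KKT conditions cannot be met with fewer than $n$ constraints. Cánovas, Klatte, López and Parra [1] introduced it, extending a condition of Nürnberger [2], and showed that it makes $\mathcal G^*$ metrically regular. Cánovas, Hantoute, López and Parra [3] proved that it also makes small changes of $c$ irrelevant, stabilizes the KKT indices, and makes $\widetilde{\mathcal G}$ lower semicontinuous. Later work estimates the regularity modulus under ENC [4], or goes beyond ENC for convex quadratic programs [5].

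These papers take the description of the problem as given, and ENC is sensitive to it. For instance, ENC fails for the minimization of $z$ subject to $|x|\le z$ in $\mathbb R^2$, but holds once the constraint is split into $\pm x\le z$. For the constraint $\|x\|_2\le z$, with $x\in\mathbb R^n$ and $n\ge2$, no description in the same variables satisfies ENC (Proposition 4.1). We therefore allow new variables and ask which programs can be brought within the scope of [3]. The answer has three parts.

- Under the Slater condition, they are exactly the programs with a strongly unique solution. The number of variables can be bounded in terms of $n$ alone (Theorem 3.1).
- This number must be exponential. For the minimization of norms, its worst case lies between $2^n$ and $9n\ln(25n)\,2^n$ (Theorem 4.1).
- If the reformulation must also carry the perturbations of $b$ affinely, no finite number of variables need suffice. This happens even when the original program already has metric regularity, negligible perturbations of $c$, and a lower semicontinuous $\widetilde{\mathcal G}$ at the nominal point (Theorem 5.1).

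The size of extended formulations is a classical topic [6, 7]. The closest work known to us is that of Kaibel and Walter [8], who study extensions of polytopes that are simple, that is, primal nondegenerate, and prove exponential lower bounds on their numbers of facets. ENC is a form of dual nondegeneracy, and we count variables. Over a polyhedral cone, ENC can be reached by taking one variable for each extreme ray. For nonpolyhedral problems, even the existence of a finite-dimensional reformulation needs an argument. Our size estimate adapts the random covering method used in Hadwiger's covering problem [9, 10], with the measure of symmetry entering as in [11].

Section 2 recalls the results we use and defines reformulations. Section 3 contains the construction, Sect. 4 the lower bounds, and Sect. 5 the obstruction to preserving perturbations.

## 2 Preliminaries

### 2.1 Notation and Optimality Conditions

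We write $\operatorname{co}X$ and $\operatorname{cone}X$ for the convex hull and the convex cone generated by $X$, with $\operatorname{cone}\emptyset=\{0\}$. Also, $\alpha^+:=\max\{\alpha,0\}$. The *Slater constraint qualification* (SCQ) holds at $b$ if some point satisfies all the constraints strictly. For $x\in\mathcal F(b)$, let $T_b(x):=\{t\mid g_t(x)=b_t\}$ and

$$A_0:=\partial f(x)+c,\qquad A:=\bigcup_{t\in T_b(x)}\partial g_t(x). \tag{2}$$

**Lemma 2.1** (see [3, Lemma 2.1]) *If $0\in A_0+\operatorname{cone}A$, then $x\in\mathcal F^*(c,b)$. Under SCQ, this condition is also necessary.*

Put $\varphi_b(x):=f(x)+\langle\bar c,x\rangle$ for $x\in\mathcal F(b)$, and $\varphi_b(x):=+\infty$ otherwise. A solution $\bar x$ of $\mathrm P(\bar c,b)$ is *strongly unique* if, for some $\alpha>0$,

$$\varphi_b(x)\ge\varphi_b(\bar x)+\alpha\|x-\bar x\|_2\quad\text{for all }x.$$

### 2.2 The Extended Nürnberger Condition

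**Definition 2.1** ENC holds at $x\in\mathcal F^*(c,b)$ if SCQ holds at $b$ and every $D\subset T_b(x)$ with $0\in A_0+\operatorname{cone}\bigcup_{t\in D}\partial g_t(x)$ has at least $n$ elements.

**Theorem 2.1** *Suppose that ENC holds at $\bar x\in\mathcal F^*(\bar c,\bar b)$.*

(i) [1, Lemma 5, Proposition 9, Theorem 10] *Near $(\bar c,\bar b)$, the mapping $\mathcal F^*$ is single-valued and Lipschitz, and ENC holds at the solution.*

(ii) [3, Lemma 3.1] *$\mathcal F^*(c,b)=\mathcal F^*(\bar c,b)$ for all $(c,b)$ near $(\bar c,\bar b)$.*

(iii) [3, Theorem 4.3] *$\widetilde{\mathcal G}$ is lower semicontinuous at $(\bar x,\bar b)$; that is, $d(\bar b,\widetilde{\mathcal G}(x))\to0$ as $x\to\bar x$.*

Local single-valuedness and Lipschitz continuity of $\mathcal F^*$ are together equivalent to metric regularity of $\mathcal G^*$ [1, Lemma 5]. For linear data, they are also equivalent to ENC [1, Theorem 16]. We shall need two more standard consequences of ENC.

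**Lemma 2.2** *Suppose that ENC holds at $x\in\mathcal F^*(\bar c,b)$.*

(i) *If $a_0+\sum_j\lambda_ja_j=0$ with $a_0\in A_0$, and $a_j\in A$, $\lambda_j\ge0$ for $j\geq1$, then the vectors $a_j$, $j\ge1$, span $\mathbb R^n$.*

(ii) *The solution $x$ is strongly unique.*

*Proof* (i) Otherwise, Carathéodory's theorem represents $-a_0$ with fewer than $n$ of the $a_j$, and hence with fewer than $n$ indices.

(ii) Lemma 2.1 gives a relation as in (i) with all $\lambda_j>0$. For feasible $x'$ we have $\langle a_j,x'-x\rangle\le0$, so

$$\varphi_b(x')-\varphi_b(x)\ge\langle a_0,x'-x\rangle=\sum_j\lambda_j|\langle a_j,x'-x\rangle|.$$

By (i), the last expression is a norm of $x'-x$. □

### 2.3 Reformulations

**Definition 2.2** A *reformulation* of $\mathrm P(\bar c,b)$ in $\mathbb R^N$ consists of a program

$$\mathrm R(\beta)\qquad\operatorname{Inf}\ h(w)\quad\text{s.t.}\quad h_s(w)\le\beta_s,\ \ s\in S,$$

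satisfying the standing assumptions on (1), and an affine map $\pi:\mathbb R^N\to\mathbb R^n$ such that

$$\varphi_b(x)=\inf\{h(w)\mid w\text{ is feasible for }\mathrm R(\beta),\ \pi(w)=x\}\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

It is an *ENC reformulation* if ENC, with $N$ in place of $n$, holds at an optimal solution of $\mathrm R(\beta)$.

By (3), $\pi$ maps the feasible set onto $\mathcal F(b)$ and optimal solutions to optimal solutions, and the optimal values agree. Linear perturbations of the objective carry over exactly: adding $\langle c,\pi(w)\rangle$ to $h$ gives a reformulation of $\mathrm P(\bar c+c,b)$. The right-hand side $b$ is held fixed until Sect. 5.

## 3 Strong Uniqueness and Existence of ENC Reformulations

This section shows that strong uniqueness, which Lemma 2.2 makes necessary, is also sufficient. The size of the construction depends on the Kövner–Besicovitch measure of symmetry of a convex body $Q\subset\mathbb R^n$,

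$$\Delta(Q):=\max_q\frac{\operatorname{vol}((Q-q)\cap(q-Q))}{\operatorname{vol}Q}.$$

It equals $1$ for centrally symmetric bodies. It is always at least $2^{-n}$, because the numerator vanishes for $q\notin Q$ and has integral $2^{-n}(\operatorname{vol}Q)^2$ with respect to $q$.

We first find a finite set that surrounds every point of $Q$ at a distance less than one.

**Lemma 3.1** *Let $Q$ be a convex body and $B:=Q\cap(-Q)$, and suppose that $\Delta:=\operatorname{vol}B/\operatorname{vol}Q\ge2^{-n}$. Put $\eta:=1/(8n)$. There is a set $U$ with at most $8n\ln(25n)2^n/\Delta+1$ points such that*

$$x\in\operatorname{co}\big(U\cap(x+(1-\eta)B)\big)\quad\text{for all }x\in Q. \tag{4}$$

*Proof* Let $\|\cdot\|$ be the norm with unit ball $B$, and $\|\cdot\|_*$ its dual. Take maximal $\eta$-separated subsets $X$ of $Q$ and $Y$ of the dual unit sphere, in the respective norms. The balls $x_0+\frac\eta2B$, $x_0\in X$, have disjoint interiors and lie in $(1+\frac\eta2)Q$. Hence $|X|\le(16n+1)^n/\Delta$. Similarly, $|Y|\le(16n+1)^n$, and so $|X||Y|\le(25n)^{2n}$.

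For $\nu_0\in Y$, choose $y_0\in B$ with $\langle\nu_0,y_0\rangle=1$. For $x_0\in X$, set

$$H(x_0,\nu_0):=x_0+2\eta y_0+(1-4\eta)\{y\in B\mid\langle\nu_0,y\rangle\ge0\}.$$

This set lies in $2Q$ and has volume $\frac12(1-\frac1{2n})^n\operatorname{vol}B\ge\frac14\operatorname{vol}B$. A uniform random point of $2Q$ therefore falls in it with probability at least $\kappa:=2^{-n}\Delta/4$. Draw $m:=\lceil2n\ln(25n)/\kappa\rceil$ independent points. Since $(25n)^{2n}(1-\kappa)^m<1$, some outcome $U$ meets every $H(x_0,\nu_0)$.

Let $x\in Q$ and $\|\nu\|_*=1$. Choose $x_0\in X$ and $\nu_0\in Y$ within distance $\eta$ of $x$ and $\nu$, and take $u\in U\cap H(x_0,\nu_0)$. Then

$$\|u-x\|\le\eta+2\eta+(1-4\eta)=1-\eta,\qquad\langle\nu,u-x\rangle\ge\langle\nu_0,u-x\rangle-\eta\ge0.$$

Thus no hyperplane strictly separates $x$ from the nonempty finite set in (4). □

For a strongly unique solution $\bar x$ of $\mathrm P(\bar c,\bar b)$, define

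$$Q:=\operatorname{cl}\{(x-\bar x)/z\mid z>0,\ \varphi_{\bar b}(x)-\varphi_{\bar b}(\bar x)\le z\}. \tag{5}$$

This set is the closure of a section of a convex cone, so it is convex. It is bounded by strong uniqueness, and under SCQ it has nonempty interior.

**Theorem 3.1** *Suppose that SCQ holds at $\bar b$. Then $\mathrm P(\bar c,\bar b)$ has an ENC reformulation if and only if it has a strongly unique solution. In that case, with $Q$ as in (5), there is an ENC reformulation in $\mathbb R^N$ with*

$$N\le\frac{9n\ln(25n)\,2^n}{\Delta(Q)}\le9n\ln(25n)\,4^n. \tag{6}$$

*It has a linear objective, $N-1$ sign constraints, and one further convex constraint.*

*Proof* Suppose that ENC holds at a solution $\bar w$ of a reformulation. By Lemma 2.2(ii) and the Lipschitz continuity of $\pi$, there is $\alpha>0$ with $h(w)\ge h(\bar w)+\alpha\|\pi(w)-\pi(\bar w)\|_2$ for all feasible $w$. By (3), $\pi(\bar w)$ is a strongly unique solution.

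Conversely, let $\bar x$ be strongly unique, and write $\varphi:=\varphi_{\bar b}$. We proceed in four steps.

*Step 1. A description of the epigraph.* Let $q$ attain the maximum defining $\Delta(Q)$. Put $Q_0:=Q-q$, $B:=Q_0\cap(-Q_0)$, $\eta:=1/(8n)$, and

$$E:=\{(y,z)\in\mathbb R^n\times\mathbb R\mid\varphi(\bar x+y+zq)-\varphi(\bar x)\le z\}.$$

The set $E$ is closed and convex and contains the origin. All its other points have $z>0$, and $Q_0$ is the closure of the set of their quotients $y/z$. Define

$$p(\nu):=\max_{y\in Q_0}\langle\nu,y\rangle,\qquad\sigma(\nu,\tau):=\sup_{(y,z)\in E}\big(\langle\nu,y\rangle-\tau z\big)\in[0,+\infty].$$

Then $p(\nu)>0$ for $\nu\ne0$, and $\sigma(\nu,\tau)=0$ if and only if $p(\nu)\le\tau$. Consider the compact sets

$$\Gamma:=\{\nu\mid p(\nu)\le1+\eta\},\qquad\Sigma:=\{(\nu,\tau)\mid\|(\nu,\tau)\|_2=1,\ p(\nu)\ge(1+\eta)\tau\}.$$

On $\Sigma$, the inequality $p(\nu)\le\tau$ would force $\tau=0$ and $\nu=0$. Hence $\sigma>0$ on $\Sigma$, and by lower semicontinuity $\sigma\ge r$ there for some real $r>0$. The function

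$$k(y,z):=\max\Big\{-r,\ \sup_{(\nu,\tau)\in\Sigma}\big(\langle\nu,y\rangle-\tau z-\sigma(\nu,\tau)\big)\Big\}$$

is finite and convex, and $k(0,0)=-r$. Every nonzero $(\nu,\tau)$ is a positive multiple of a point of $\Sigma$ or of $\Gamma\times\{1\}$. The separation theorem therefore gives

$$(y,z)\in E\iff k(y,z)\le0\ \text{ and }\ \langle\nu,y\rangle-z\le\sigma(\nu,1)\ \text{ for all }\nu\in\Gamma. \tag{7}$$

*Step 2. The new program.* Apply Lemma 3.1 to $Q_0$, obtaining $U=\{u_1,\dots,u_m\}$. Then $N:=m+1$ satisfies (6). Let $\varepsilon:=\eta^2$. For $w=(w_0,w_1,\dots,w_m)$, put

$$y(w):=\sum_{i=1}^mw_iu_i,\qquad z(w):=w_0+\varepsilon\sum_{i=1}^mw_i,\qquad\pi(w):=\bar x+y(w)+z(w)q,$$

$$\Psi(w_1,\dots,w_m):=\sup_{\nu\in\Gamma}\Big\{\sum_{i=1}^m(\langle\nu,u_i\rangle-\varepsilon)^+w_i-\sigma(\nu,1)\Big\}.$$

Since $\Gamma$ is bounded, $\sigma\ge0$ and $\sigma(0,1)=0$, the function $\Psi$ is finite and $\Psi(0)=0$. It is convex and nondecreasing in each variable. The program is

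$$\operatorname{Inf}\ \varphi(\bar x)+z(w)\quad\text{s.t.}\quad-w_i\le0\ \ (1\le i\le m),\qquad\chi(w)\le0, \tag{8}$$

where $\chi(w):=\max\{\Psi(w_1,\dots,w_m)-w_0,\ k(y(w),z(w))\}$.

*Step 3. Exactness.* We show that $w\mapsto(y(w),z(w))$ maps the feasible set of (8) onto $E$. By the definitions of $E$ and $\pi$, this proves (3).

If $w$ is feasible and $\nu\in\Gamma$, then

$$\langle\nu,y(w)\rangle-z(w)\le\sum_i(\langle\nu,u_i\rangle-\varepsilon)^+w_i-w_0\le\sigma(\nu,1).$$

Since also $k(y(w),z(w))\le0$, the image of $w$ lies in $E$ by (7).

Conversely, $w=0$ is feasible and is mapped to the origin. Let $(y,z)\in E$ with $z>0$. By (4), $y/z=\sum_i\theta_iu_i$ is a convex combination in which $u_i-y/z\in(1-\eta)B$ whenever $\theta_i>0$. Take $w_i:=z\theta_i$ for $i\ge1$ and $w_0:=(1-\varepsilon)z$. Then $(y(w),z(w))=(y,z)$.

For $\nu\in\Gamma$ and $\theta_i>0$, the inclusion $-B\subset Q_0$ gives

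$$\langle\nu,y/z-u_i\rangle\le(1+\eta)(1-\eta)=1-\varepsilon.$$

Equivalently, $\varepsilon-\langle\nu,u_i\rangle\le1-\langle\nu,y\rangle/z$. Using $\alpha^+=\alpha+(-\alpha)^+$ twice, we obtain

$$\begin{aligned}\sum_i(\langle\nu,u_i\rangle-\varepsilon)^+w_i-w_0&=\langle\nu,y\rangle-z+\sum_i(\varepsilon-\langle\nu,u_i\rangle)^+w_i\\&\le\langle\nu,y\rangle-z+(z-\langle\nu,y\rangle)^+\\&=(\langle\nu,y\rangle-z)^+\le\sigma(\nu,1).\end{aligned}$$

Thus $\Psi(w_1,\dots,w_m)\le w_0$. As $k(y,z)\le0$ by (7), $w$ is feasible.

*Step 4. Verification of ENC.* The point $w=0$ is optimal, because $z\ge0$ on $E$. For small $t>0$, the point with $w_1=\dots=w_m=t$ and $w_0=\Psi(t,\dots,t)+t$ satisfies all constraints strictly, so SCQ holds.

Since $k(0,0)<0$, we have $\chi=\Psi-w_0$ near the origin. Any KKT relation at $0$ therefore reads

$$(1,\varepsilon,\dots,\varepsilon)+\lambda_0(-1,\xi)-(0,\lambda_1,\dots,\lambda_m)=0,\qquad\xi\in\partial\Psi(0).$$

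Monotonicity of $\Psi$ gives $\xi\ge0$. Hence $\lambda_0=1$ and $\lambda_i=\varepsilon+\xi_i>0$ for $i\ge1$. All $N$ constraints are needed, which is ENC. □

*Remark 3.1* The program (8) can be made linear semi-infinite without adding variables. The function $\chi$ is globally Lipschitz and vanishes at $0$, so its conjugate $\chi^*$ is nonnegative and has bounded domain. Thus

$$S':=\{(a,\gamma)/(1+\gamma)\mid\gamma\in\mathbb R,\ \gamma\ge\chi^*(a)\}\cup\{(0,1)\}$$

is compact. The system $\langle a',w\rangle\le\gamma'$, $(a',\gamma')\in S'$, is equivalent to $\chi(w)\le0$ and holds strictly wherever $\chi<0$. Its active gradients at $0$ form $\partial\chi(0)$, so Step 4 still applies. By [1, Theorem 16], a convex program satisfying SCQ has a metrically regular *linear* semi-infinite reformulation if and only if it has a strongly unique solution.

## 4 Lower Bounds on the Number of Variables

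We now show that the factor $2^n$ in (6) cannot be lowered. It is enough to consider the minimization of a norm $\|\cdot\|$ over $\mathbb R^n$, written in the form (1) with the single constraint $0\le1$. Here $Q$ is the unit ball, so $\Delta(Q)=1$. Let $N(\|\cdot\|)$ denote the least number of variables of an ENC reformulation. Nonlinear objectives and infinitely many nonsmooth constraints are allowed.

Fix an ENC reformulation in $\mathbb R^N$ and translate its solution to the origin. Then $\pi$ is a linear surjection $L$, and $h(0)=0$. Let $A_0$ and $A$ be the sets (2) of the reformulation at $0$, and put $M:=A_0+\operatorname{cone}A$.

**Lemma 4.1** *The set $M$ is a convex neighborhood of $0$, and $L^\top\nu\in M$ if and only if $\|\nu\|_*\le1$. For each $\nu$ with $\|\nu\|_*=1$, fix a representation*

$$L^\top\nu=a_0+\sum_{j\geq1}\lambda_ja_j,\qquad a_0\in A_0,\ a_j\in A,\ \lambda_j>0, \tag{9}$$

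*and let $W(\nu)$ be the span of the $a_j$, $j\ge1$. Then $W(\nu)+W(-\nu)=\mathbb R^N$.*

*Proof* By Lemma 2.1, $y\in M$ if and only if $h(w)\ge\langle y,w\rangle$ for all feasible $w$. Hence $M$ is convex, and it is a neighborhood of $0$ by Lemma 2.2(ii). For $y=L^\top\nu$, identity (3) turns this condition into $\|x\|\ge\langle\nu,x\rangle$ for all $x$. For the last assertion, average the representations of $L^\top\nu$ and $-L^\top\nu$. Since $A_0$ is convex, Lemma 2.2(i) applies. □

**Theorem 4.1** *On $\mathbb R^n$ one has $N(\|\cdot\|_\infty)=2^n$. Consequently, with the maximum taken over all norms on $\mathbb R^n$,*

$$2^n\le\max_{\|\cdot\|}N(\|\cdot\|)\le9n\ln(25n)\,2^n.$$

*Proof* Let $V:=\{-1,1\}^n$. Minimizing $\sum_{v\in V}w_v$ subject to $w\ge0$, with $\pi(w):=\sum_vw_vv$, is an ENC reformulation with $2^n$ variables.

Now take any ENC reformulation. By Lemma 4.1, the Minkowski functional of $M$ is finite and sublinear, and equals $\|\nu\|_1$ at $L^\top\nu$. For $v\in V$, it dominates the linear functional $L^\top\nu\mapsto\langle\nu,v\rangle$. The Hahn–Banach theorem gives $w^v\in\mathbb R^N$ with

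$$Lw^v=v,\qquad\langle y,w^v\rangle\le1\ \text{ for all }y\in M.$$

In particular, $\langle a_0,w^v\rangle\le1$ on $A_0$ and $\langle a,w^v\rangle\le0$ on $A$. Take the inner product of (9), for $\nu=v_ie_i$, with $w^v$. The left side is $1$, so every term $\langle a_j,w^v\rangle$ with $j\ge1$ vanishes. Thus

$$w^v\perp W(v_ie_i)\qquad(v\in V,\ 1\le i\le n). \tag{10}$$

We claim that the $2^n$ vectors $w^v$ are linearly independent. Otherwise, take a nontrivial relation $\sum_v\alpha_vw^v=0$ with minimal support. As $w^v\ne0$, the support contains two sign vectors, which differ in some coordinate $i$. By (10), the vector

$$\sum_{v_i=1}\alpha_vw^v=-\sum_{v_i=-1}\alpha_vw^v$$

is orthogonal to $W(e_i)+W(-e_i)=\mathbb R^N$. It therefore vanishes, contradicting minimality. Hence $N\ge2^n$. The upper bound for arbitrary norms is (6). □

Curvature also forces new variables, but in the Euclidean case only linearly many.

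**Proposition 4.1** *Every norm on $\mathbb R^n$ satisfies $N(\|\cdot\|)\ge2n$. Moreover, $N(\|\cdot\|_2)\le4n-2$.*

*Proof* Let $\nu$ be an extreme point of the dual ball. If $L^\top\xi\in W(\nu)$, small changes of the $\lambda_j$ in (9) show that $\|\nu\pm t\xi\|_*\le1$ for small $t$, so $\xi=0$. Hence $\dim W(\nu)\le N-n$. The same holds for $-\nu$, and Lemma 4.1 gives $N\le2(N-n)$.

For the upper bound, choose $v_1,\dots,v_{2n-1}\in\mathbb R^n$, any $n$ of them independent. After an invertible linear transformation, $\sum_jv_jv_j^\top=I$. List the vectors $\pm v_j$ as $u_1,\dots,u_{4n-2}$, and for $\varepsilon>0$ consider

$$\operatorname{Inf}\ h(w):=\max_{\|\nu\|_2\le1}\sum_i\max\{\langle\nu,u_i\rangle,\varepsilon\}\,w_i\quad\text{s.t.}\quad w\ge0,$$

with $\pi(w):=\sum_iw_iu_i$. All coordinates of all subgradients of $h$ are at least $\varepsilon$, so ENC holds at $0$. Also, $h(w)\ge\|\pi(w)\|_2$ for $w\ge0$. By homogeneity, it remains to find, for each unit vector $x$, some $w\ge0$ with $\pi(w)=x$ and $h(w)\le1$.

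Choose the signs of the $v_j$ so that $\alpha_j:=\langle x,v_j\rangle\ge0$. Then $x=\sum_j\alpha_jv_j$. At most $n-1$ of the $\alpha_j$ vanish. By compactness, at least $n$ of them are at least some $\rho>0$ independent of $x$.

Let $J:=\{j\mid\alpha_j\ge3\varepsilon\}$, where $3\varepsilon\le\rho$. Expand the remainder $\sum_{j\notin J}\alpha_jv_j$ in a basis of vectors $v_j$ with $\alpha_j\ge\rho$. If $\varepsilon$ is small enough, independently of $x$, its coefficients have absolute value at most $\rho/3$. We obtain

$$x=\sum_{j\in J}w_jv_j,\qquad0\le w_j\le\tfrac43\alpha_j\le2(\alpha_j-\varepsilon).$$

Set the other coordinates of $w$ to zero. Since $(d-a)^+\le d^2/(4a)$ for $a>0$, every $\nu$ with $\|\nu\|_2\le1$ satisfies

$$\begin{aligned}\sum_{j\in J}\max\{\langle\nu,v_j\rangle,\varepsilon\}w_j&=\langle\nu,x\rangle+\sum_{j\in J}\big(\langle x-\nu,v_j\rangle-(\alpha_j-\varepsilon)\big)^+w_j\\&\le\langle\nu,x\rangle+\tfrac12\|x-\nu\|_2^2\le1.\end{aligned}$$

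Thus $h(w)\le1$. □

*Remark 4.1* Without symmetry, the worst case lies between $2^n$ and $9n\ln(25n)4^n$, and we do not determine its exponential rate. The improved bounds on $\Delta(Q)$ in [11, 12] can be inserted in (6). Gorodzha [13] has shown that $2^{n+O(\log n)}$ is the correct order in Hadwiger's covering problem for all convex bodies. Property (4), however, asks for more than a covering.

## 5 An Obstruction to Preserving the Right-Hand-Side Perturbations

The program (8) is stable under perturbations of its own constraints. One may ask for more, namely a single reformulation that follows the perturbations of $b$.

**Definition 5.1** A *parametric ENC reformulation* at $(\bar c,\bar b)$ consists of fixed data $h$, $(h_s)_{s\in S}$, $\pi$ and a continuous affine map $\beta:C(T,\mathbb R)\to C(S,\mathbb R)$ with two properties. First, $(\mathrm R(\beta(b)),\pi)$ is a reformulation of $\mathrm P(\bar c,b)$ for every $b$ near $\bar b$. Second, it is an ENC reformulation for $b=\bar b$.

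This covers splitting, rescaling and combining constraints, as well as adding variables and constraints with fixed right-hand sides. If such a reformulation exists, Theorem 2.1 and (3) show that $\mathcal F^*$ is locally single-valued, Lipschitz and independent of $c$. Theorem 3.1 might suggest the converse. The following example disproves it, even when the conclusion of Theorem 2.1(iii) is assumed as well.

*Example 5.1* For $x=(u,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, consider the convex function

$$\mu(u,y):=\max\big\{u_1^2+y_1,\ \ u_2^2-y_1,\ \ \tfrac12(u_1+u_2)^2+y_2,\ \ \tfrac12(u_1-u_2)^2-y_2\big\}.$$

Equivalently,

$$\mu(u,y)=\tfrac12\|u\|_2^2+\|y-\xi(u)\|_\infty,\qquad\xi(u):=\big(\tfrac12(u_2^2-u_1^2),\,-u_1u_2\big). \tag{11}$$

Put $p_4:=(1,1)$, $p_5:=(1,-2)$ and $p_6:=(-2,1)$. The program has $f(x):=u_1+u_2+z$ and the six constraints

$$-u_1\le b_1,\quad-u_2\le b_2,\quad\mu(u,y)-z\le b_3,\quad\langle p_t,y\rangle-z\le b_t\ \ (t=4,5,6).$$

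We take $\bar c=0$, $\bar b=0$ and $\bar x=0$.

**Theorem 5.1** *The program of Example 5.1 has the following properties.*

(i) *Near $(\bar c,\bar b)$, the mapping $\mathcal F^*$ is single-valued, Lipschitz and independent of $c$, and the solution is strongly unique. SCQ holds at every $b$.*

(ii) *$\widetilde{\mathcal G}$ is lower semicontinuous at $(\bar x,\bar b)$.*

(iii) *There is no parametric ENC reformulation at $(\bar c,\bar b)$, for any $N$ and any compact metric index set $S$.*

*Proof* (i) SCQ is obtained by taking $u_1,u_2$ and then $z$ large. The last four constraints say that

$$z\ge\psi_{u,b}(y):=\max\Big\{\mu(u,y)-b_3,\ \max_{t=4,5,6}(\langle p_t,y\rangle-b_t)\Big\}.$$

The function $\psi_{u,b}$ is a coercive maximum of affine functions with gradients $\pm e_1,\pm e_2,p_4,p_5,p_6$. At a minimizer $y^*$, the origin lies in the convex hull of the active gradients.

In fact it lies in the interior. Otherwise it would lie on a segment joining two active gradients, and these could only be $e_i$ and $-e_i$. By (11), this forces $y^*=\xi(u)$. All four vectors $\pm e_1,\pm e_2$ are then active, a contradiction. Since there are finitely many sets of gradients, some $\rho>0$ independent of $(u,b)$ satisfies

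$$\psi_{u,b}(y)\ge\psi_{u,b}(y^*)+\rho\|y-y^*\|_2\quad\text{for all }y. \tag{12}$$

We also have

$$|\mu(u,y)-\mu(u',y)|\le\tfrac12\|u-u'\|_1\quad\text{if }\|u\|_\infty,\|u'\|_\infty\le\tfrac14. \tag{13}$$

For $\|b\|_\infty<\frac14$, define $x^*(b):=(u^*,y^*,z^*)$, where $u^*:=-(b_1,b_2)$, the point $y^*$ minimizes $\psi_{u^*,b}$, and $z^*$ is the minimum value. By (13), replacing $b$ by $b'$ changes $\psi_{u^*,b}$ uniformly by at most $2\|b-b'\|_\infty$. Together with (12), this shows that $x^*$ is Lipschitz. Also, $x^*(0)=0$.

Let $x\in\mathcal F(b)$ with $\|u\|_\infty\le\frac14$, and put $d:=\|u-u^*\|_1$. Since $u\ge u^*$, inequalities (12) and (13) give

$$e:=f(x)-f(x^*(b))=d+z-z^*\ge\tfrac12d+\rho\|y-y^*\|_2.$$

It follows also that $|z-z^*|=|e-d|\le e$. Hence $e\ge\alpha\|x-x^*(b)\|_2$, with $\alpha>0$ independent of $b$. By convexity, this inequality extends to all of $\mathcal F(b)$. Therefore $x^*(b)$ is the strongly unique solution of $\mathrm P(c,b)$ whenever $\|c\|_2<\alpha$.

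(ii) Given $x$, put $b_t:=g_t(x)$ for all six indices. Then $b\to0$ as $x\to0$. The multipliers $(1,1,0,\frac13,\frac13,\frac13)$ show that $b\in\widetilde{\mathcal G}(x)$.

(iii) Suppose that a parametric ENC reformulation exists. By Theorem 2.1, there are $\delta>0$ and an open neighborhood $V$ of $0$ such that, for $b\in V$, the reformulation $\mathrm R(\beta(b))$ has a unique solution at which ENC holds. This solution stays optimal when $\langle\gamma,w\rangle$ with $\|\gamma\|_2\le\delta$ is added to $h$. We reach a contradiction in three steps.

*Step 1. A two-parameter subfamily.* Fix a small $\kappa>0$, and put $b(\theta):=(-\theta_1,-\theta_2,0,\kappa,\kappa,\kappa)$. For $\theta$ in a small open disc $\Theta$ centered at $0$, we have $b(\theta)\in V$, $\|b(\theta)\|_\infty<\frac14$, and

$$X(\theta):=\big(\theta,\ \xi(\theta),\ \tfrac12\|\theta\|_2^2\big)\in\mathcal F(b(\theta)).$$

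For $i=1,2$, every point of $\mathcal F(b(\theta))$ satisfies

$$f(x)+(-1)^iy_1\ge u_1+u_2+u_i^2\ge v_i(\theta):=\theta_1+\theta_2+\theta_i^2, \tag{14}$$

with equality at $X(\theta)$. The second inequality holds because $u\ge\theta$ and $t+t^2$ increases for $t\ge-\frac12$.

Averaging over $i$ shows that $X(\theta)$ is the solution of $\mathrm P(0,b(\theta))$, with value $v(\theta):=\frac12(v_1(\theta)+v_2(\theta))$. Let $w(\theta)$ be the solution of $\mathrm R(\beta(b(\theta)))$. Then

$$\pi(w(\theta))=X(\theta),\qquad h(w(\theta))=v(\theta). \tag{15}$$

*Step 2. A second-order expansion.* For $\|\gamma\|_2\le\delta$, the function $\theta\mapsto v(\theta)+\langle\gamma,w(\theta)\rangle$ is the optimal value of a convex program whose right-hand side is affine in $\theta$. It is therefore convex. Thus each coordinate of $w(\cdot)$ is the difference of a convex function and a polynomial.

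By Alexandrov's theorem, a finite convex function on an open convex set has a second-order Taylor expansion at almost every point (see [14, Chap. 13]). Fix $\theta\in\Theta$ at which

$$w(\theta+d)=w(\theta)+Jd+H(d)+o(\|d\|_2^2), \tag{16}$$

where $J$ is linear and the coordinates of $H$ are quadratic forms in $d\in\mathbb R^2$.

*Step 3. ENC excludes the monomial $d_1d_2$.* Let $\ell\in\mathbb R^N$ be the gradient of the $y_1$-coordinate of $\pi$, and fix $i\in\{1,2\}$. By (3), (14) and (15), the point $w(\theta)$ also minimizes $h+(-1)^i\langle\ell,\cdot\rangle$ over the feasible set. Lemma 2.1 gives

$$a_0+(-1)^i\ell+\sum_{j\geq1}\lambda_ja_j=0, \tag{17}$$

with $a_0\in\partial h(w(\theta))$, $\lambda_j>0$, and $a_j\in\partial h_{s_j}(w(\theta))$ for active indices $s_j$. For small $d$, put

$$l_j(d):=\beta_{s_j}(b(\theta+d))-\beta_{s_j}(b(\theta)),\qquad r_j(d):=l_j(d)-\langle a_j,w(\theta+d)-w(\theta)\rangle.$$

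Each $l_j$ is linear. Each $r_j$ is nonnegative, by the subgradient inequality and the feasibility of $w(\theta+d)$. By (17), (15) and the subgradient inequality for $h$,

$$0\le\sum_j\lambda_jr_j(d)\le\sum_j\lambda_jl_j(d)+v_i(\theta+d)-v_i(\theta).$$

The right side is $d_i^2$ plus a linear function of $d$. As it is nonnegative near $0$, the linear function vanishes. Hence $0\le r_j(d)\le d_i^2/\lambda_j$. Inserting (16), we see that the linear part of $r_j$ vanishes and that

$$0\le-\langle a_j,H(d)\rangle\le d_i^2/\lambda_j\quad\text{for all }d\in\mathbb R^2.$$

A nonnegative quadratic form on $\mathbb R^2$ that vanishes on the line $d_i=0$ is a multiple of $d_i^2$. So $\langle a_j,H(d)\rangle$ has no term in $d_1d_2$.

Now average the two relations (17), for $i=1$ and $i=2$. The vector $\ell$ cancels. Since ENC holds at $w(\theta)$, Lemma 2.2(i) shows that the vectors $a_j$, $j\ge1$, of the two relations together span $\mathbb R^N$. Consequently, no linear functional of $H(d)$ has a term in $d_1d_2$.

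By (15), however, the $y_2$-coordinate of $\pi(w(\theta+d))$ equals $-(\theta_1+d_1)(\theta_2+d_2)$, whose second-order part is $-d_1d_2$. As $\pi$ is affine, this is a contradiction. □

*Remark 5.1* By Theorems 3.1 and 5.1(i), each problem $\mathrm P(0,b)$ of Example 5.1 with $b$ near $0$ has an ENC reformulation, and the number of variables is bounded independently of $b$. What fails is their assembly into one family with affine right-hand sides. By [1, Theorem 16], no metrically regular linear semi-infinite family reproduces the example in the sense of Definition 5.1 either.
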